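# How Far Can a Tractable Guide Take Offline RL?

Claude

*Autonomous unpublished manuscript*

## Abstract

Trifle (Liu et al., 2024) selects actions in offline Reinforcement Learning (RL) by multiplying a prior policy with correction terms computed by a Probabilistic Circuit (PC), which we call the *guide*. This paper asks how much the method can gain from a better guide when the return threshold is fixed. First, the best guide need not be a faithful model. On an explicit task, changing only the root weights of the exact model raises the expected return from $o(1)$ to $1-o(1)$, whereas every guide that agrees with the prior policy needs exponential size or exponentially many candidate actions. Second, larger guides help only logarithmically. For any fixed action set, we construct a hidden-class Naive Bayes task of size $\mathrm{poly}(n)$ on which the best structured-decomposable guide of size $S$ has worst-state regret $\Theta(\log n/\log S)$, for all $S$ between a fixed polynomial in $n$ and $2^n$. Here the prior is the exact behavior policy, the guide need not fit the data, and the number of candidates may be as large as half the number of actions. The proof also separates the communication class PP from private-coin protocols with free postselection.

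## 1 Introduction

Sequence-modeling approaches to offline RL must extract actions with high expected return from a learned distribution. Liu et al. [1] showed that exact conditioning on the expected return is NP-hard even for Naive Bayes models. Their algorithm, Trifle, samples one action variable at a time from a prior policy, reweighted by the probability of a high return under a PC. They regard this correction as the central part of the method, and name its dependence on expressive PCs as a limitation.

It is therefore natural to ask *how good Trifle would be with the best possible PC of a given size*. Known results do not answer this. The hardness theorem of [1] concerns exact computation rather than the return achieved. Standard size lower bounds for PCs concern joint distributions [2, 3, 4], while Trifle uses only ratios of conditional probabilities. A PC may get these ratios right while assigning wildly incorrect probabilities to the states. This paper has three contributions.

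*An exponential gain from mismatch.* We give a task with $k$ action variables on which a guide of polynomial size is nearly optimal with one sample. If a guide of size $S$ agrees with the prior policy and $N$ candidates are drawn, then reaching half the optimal return requires $SN\ge k^{k/2-2}$ (Theorem 1).

*A tight scaling law.* For a fixed action set and a uniform behavior policy, we determine the best worst-state regret of structured guides up to a constant factor (Theorems 2 and 3). On our task, reducing the regret by a factor $t$ requires raising the circuit size to a power $\Theta(t)$. Structured guides include Hidden Markov Models and the Hidden Chow-Liu Trees used in [1].

*A lower bound that does not assume a good fit.* Our argument allows the guide to have arbitrary marginals, and it applies where rank and sign-rank give only polynomial bounds. It yields a separation of $O(\log d)$ versus $\Omega(d)$ between the communication classes PP and UPostBPP on $d$-bit inputs (Corollary 5).

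## 2 Preliminaries

**Offline Reinforcement Learning.** We consider a single decision. The data distribution $p(s,a,V)$ describes a state $s$, an action $a=(a^1,\dots,a^k)\in\mathcal A$ and a return $V\in[0,1]$. All variables have finite ranges. Write $Q(s,a)=\mathbb E_p[V\mid s,a]$. In all our tasks the behavior policy $p(a\mid s)$ is uniform.

**Probabilistic Circuits.** A PC is built from nonnegative univariate input functions, sums with nonnegative weights, and binary products, and is normalized at the root. Children of a sum have the same variables, and children of a product have disjoint variables. The *size* is the number of nodes and edges. A PC is *structured* (structured-decomposable) if all its products split their variables according to one binary tree, called its vtree. The product of two PCs of sizes $m,m'$ with the same vtree has a PC of size $O(mm')$ with that vtree [5].

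**Guided sampling.** A *guide* is a PC $g(s,a,V)$ together with a threshold $v$. Its return variable may have any finite range. We require only that $g(s,a)>0$ and $g(V\ge v\mid s)>0$ for every action and every state in the support of $p$. The sampler of [1, Eq. (2)] is

$$
\pi_g(a^i\mid s,a^{<i})\ \propto\ p_{\rm prior}(a^i\mid s,a^{<i})\cdot g(V\ge v\mid s,a^{\le i}). \tag{1}
$$

Unless stated otherwise, $p_{\rm prior}$ is the exact behavior policy. We call the sampler *matched* if $p_{\rm prior}(a\mid s)=g(a\mid s)$. In that case $\pi_g(a\mid s)=g(a\mid s,V\ge v)$.

To model rejection, we draw $N$ independent candidates from $\pi_g(\cdot\mid s)$ and execute the one with the largest true value $Q$. No other rule for choosing among these candidates does better. The *regret* at $s$ is $\max_aQ(s,a)$ minus the expected value of the executed action.

## 3 Mismatch Matters in Guided Sampling

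Equation (1) is derived in [1] as an approximation to a matched sampler. We show that it is exponentially more powerful than every matched sampler.

Let $k\ge2$ and let $q$ be a prime with $k^4\le q\le 2k^4$. Let $M$ be a $k\times3k$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes, so that any $k$ of its columns are linearly independent. Draw $s\in\mathbb F_q^{3k}$, $a\in\mathbb F_q^k$ and a hidden index $I\in[k]$ uniformly and independently. Put $z(s)=Ms$ and $V=\mathbb 1[a^I=z_I(s)]$. Then $Q(s,a)$ is the fraction of coordinates on which $a$ agrees with $z(s)$, and the optimal return is $1$.

**Theorem 1.** *This distribution is a structured PC of size $k^{O(1)}$, and the following hold.*

*(a) Take any matched sampler whose guide is a PC of size $S$, structured or not. With $N$ candidates, its expected return, averaged over the states, is at most*

$$\frac{\log_k(SN)+2}{k}.$$

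*(b) For every $\delta\in(0,1)$, changing only the root weights of the exact model gives a guide $g$ with $\pi_g(z(s)\mid s)\ge1-\delta$ at every state. Moreover, $\mathrm{KL}(p\,\|\,g)=O(\log(k/\delta)/k^2)$.*

The proof is in Appendix A. A matched sampler must produce the whole action from one circuit, so its latent variables have to carry many coordinates of $z(s)$ at once. Equation (1) renormalizes after every coordinate, which lets a different part of the circuit take control at each step. We arrange this with geometrically decreasing weights, the usual device for writing a decision list as a threshold function [6].

The guide in (b) is badly wrong about the probability of a high return. A general limit on Equation (1) must therefore cover guides whose probabilities differ from the truth by exponential factors.

## 4 Scaling Up the Guide

### 4.1 From an Upper Bound...

A simple way to use a larger circuit is to raise the model to a power.

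**Theorem 2.** *Let $p$ be a structured PC of size $m$ with a uniform behavior policy. For every integer $t\ge1$, there is a structured guide of size $m^{O(t)}$ whose regret with one candidate is at most $3\ln|\mathcal A|/t$ at every state.*

The proof is in Appendix B. The regret of this construction decreases only logarithmically in the size of the guide. After Theorem 1, one might expect a much better construction. We show that none exists in general.

### 4.2 ...To a Matching Lower Bound

Fix $\Lambda\ge2$ and let the action be a single variable in $[\Lambda]$. Let $\Sigma=\mathbb F_2^b$, where $q=2^b\in[n^5,2n^5)$, and let $H(\alpha,\alpha')=(-1)^{\langle\alpha,\alpha'\rangle}$. A state consists of

- $n$ *features* $s_u=(s_u^1,\dots,s_u^\Lambda)\in\Sigma^\Lambda$, each a single categorical variable, and
- a binary *switch* $w_e$ for each pair $e\subseteq[n]$.

The distribution $p_n$ first draws a hidden pair $e=\{u,u'\}$ uniformly and sets $w_e=1$. The other switches, the features and the action are independent and uniform. The return is $V=\mathbb 1[H(s_u^a,s_{u'}^a)=1]$.

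Given $(e,a,s_u^a,s_{u'}^a)$, all variables are independent. So $p_n$ is a Naive Bayes model with $n^{O(1)}$ hidden classes, and has a PC of size $n^{O(1)}$ for every vtree. Given the state, $e$ is uniform among the pairs that are switched on. Hence $Q(s,a)$ is the fraction of those pairs $\{u,u'\}$ with $H(s_u^a,s_{u'}^a)=1$.

**Theorem 3.** *Let $n$ be sufficiently large in terms of $\Lambda$, and let $n\le S\le2^n$. For every structured guide $g$ of size at most $S$, there are a state $s$ in the support of $p_n$ and an action $a^*$ such that*

$$
Q(s,a^*)-\max_{a\ne a^*}Q(s,a)\ge\frac{\log n}{1001\Lambda\log S}
\qquad\text{and}\qquad
\pi_g(a^*\mid s)<\frac{6}{5\Lambda}.
$$

*Consequently, with $N\le\Lambda/2$ candidates, the regret at $s$ is at least $\log n/(3000\Lambda\log S)$.*

At this state, the guide raises the probability of the best action by less than 20% over the prior. Combining Theorems 2 and 3, there is a constant $C$ such that, for $n^C\le S\le2^n$ and $1\le N\le\Lambda/2$,

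$$
\inf_{\substack{g\ \text{structured}\\ \text{size}\le S}}\ \max_s\ \mathrm{regret}(g,s)=\Theta_\Lambda\!\left(\frac{\log n}{\log S}\right).
$$

One task exhibits this rate throughout the range of sizes.

Theorem 3 reduces to a statement about matrices. For odd $\ell$ and $x,y\in\Sigma^{[\Lambda]\times[\ell]}$, define

$$
D_a(x,y)=\sum_{i=1}^{\ell}H(x_{a,i},y_{a,i}),\qquad
W_a=\{(x,y): D_a=1,\ D_c=-1\text{ for all }c\ne a\}.
$$

**Proposition 4.** *Let $\Lambda\ge2$, let $\ell$ be odd, and let $q=|\Sigma|$ be any power of two with $q\ge(32\Lambda\ell)^4$. Let $P_1,\dots,P_\Lambda$ be sums of nonnegative rank-one matrices indexed by $(x,y)$, with $r$ terms in total, and suppose that $P=\sum_aP_a$ is positive everywhere. If $P_a\ge\frac{6}{5\Lambda}P$ on $W_a$ for every $a$, then*

$$r\ge q^{\ell/2400}\,4^{-\Lambda\ell}.$$

Both results are proved in Appendix C. The difficulty is that the entries of $P$ can span an unbounded range, so averaging over inputs may ignore almost all of them. We use an optimal matching of rows to columns to find a large submatrix on which one term dominates all the others. Dividing by that term preserves the ratios $P_a/P$ and brings $P$ into the range $[1,r]$. We can then use the fact that a large rectangle meets all the sets $W_a$ almost equally.

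The proposition also has a consequence in communication complexity. The PP cost of a protocol is its communication plus the logarithm of the inverse of its advantage over guessing. A UPostBPP protocol [7] uses private coins and may abort. On every input it must answer with positive probability, and be correct with probability at least $2/3$ given that it answers. Only its communication is charged.

**Corollary 5.** *There is an explicit family of total functions, with $d$ bits per player, of PP cost $O(\log d)$ and UPostBPP cost $\Omega(d)$. In particular, $\mathrm{PP}\not\subseteq\mathrm{UPostBPP}$.*

## 5 Practical Variants

Trifle chooses $v$ as an $\epsilon$-quantile of $g(V\mid s)$, with $\epsilon\le0.3$ in the reported Gym-MuJoCo experiments. Another natural variant raises the correction term to a power, as in classifier guidance [8]. Our bounds extend to both.

**Corollary 6.** *Consider $p_n$, with $n$ sufficiently large, and structured guides of size at most $S$.*

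*(a) Let $\Lambda=2$, $N=1$ and $n\le S\le2^n$. The worst-state regret is $\Omega(\log n/\log S)$ for any state-dependent threshold satisfying $g(V\ge v(s)\mid s)\ge2/3$.*

*(b) Let the threshold be fixed, and raise the correction in (1) to an integer power $\beta\ge1$. If $S\ge n^C$, $S^\beta\le2^n$ and $N\le\Lambda/2$, the best worst-state regret is $\Theta_\Lambda(\log n/(\beta\log S))$.*

Up to constant factors in the regret, an exponent $\beta$ at inference time is therefore worth as much on this task as enlarging the circuit from $S$ to $S^\beta$. Both corollaries are proved in Appendix D.

## 6 Related Work and Conclusion

Guiding an autoregressive model with a tractable one was proposed for text by Zhang et al. [9] and for offline RL by Liu et al. [1]. Exponential lower bounds are known for PCs that represent or approximate a given joint distribution [2, 3, 4]. Zhao et al. [10] study PCs as conditional predictors, and observe empirically that mixing in probability space makes sharp predictions difficult. Theorem 3 quantifies a related limitation for data that a small PC represents exactly.

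A classical way to bound ratios of low-rank matrices is sign-rank [11]. It cannot prove Proposition 4, because $D_a-D_c$ has rank at most $2\ell q$. The closest earlier result is due to Göös, Pitassi and Watson [7]. They separated PP from postselection protocols whose terms are weighted *rectangles*, and asked whether rank-one terms are more powerful. Corollary 5 gives the separation for arbitrary nonnegative rank-one terms, which to our knowledge was open.

Our analysis of large rectangles (Lemmas 9 and 10) is a self-contained version of the method of Göös, Lovett, Meka, Watson and Zuckerman [12]. The exchange step in Lemma 8 is the cyclical monotonicity familiar from optimal transport. Monochromatic rectangles were previously used against min-plus threshold functions with polynomially bounded weights [13]; Lemma 8 needs no bound on the weights.

In summary, choosing the guide for control rather than for likelihood can give an exponential gain. Even with that freedom, enlarging a structured guide can be a very expensive way to reduce regret.

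**Limitations.** Theorem 3 concerns the worst state and structured guides. We do not prove it for typical states or for unstructured PCs. Its constants are far from practical, and its dependence on $\Lambda$ does not match Theorem 2. It does not limit algorithms that evaluate every action. Our tasks are synthetic, and we do not study how to learn the guide of Theorem 1.

## References

[1] X. Liu, A. Liu, G. Van den Broeck, Y. Liang. A tractable inference perspective of offline RL. NeurIPS, 2024. arXiv:2311.00094.

[2] J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

[3] A. de Colnet, S. Mengel. A compilation of succinctness results for arithmetic circuits. KR, 2021.

[4] J. Leland, Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

[5] A. Vergari, Y. Choi, A. Liu, S. Teso, G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. NeurIPS, 2021.

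[6] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. Computational Complexity, 1994.

[7] M. Göös, T. Pitassi, T. Watson. The landscape of communication complexity classes. Computational Complexity, 2018.

[8] P. Dhariwal, A. Nichol. Diffusion models beat GANs on image synthesis. NeurIPS, 2021.

[9] H. Zhang, M. Dang, N. Peng, G. Van den Broeck. Tractable control for autoregressive language generation. ICML, 2023.

[10] Z. Zhao, X. Liu, M. Zhang, A. Liu. The expressivity boundary of probabilistic circuits: A comparison with large language models. arXiv:2605.12940, 2026.

[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences, 2002.

[12] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM Journal on Computing, 2016.

[13] M. DiCicco, V. Podolskii, D. Reichman. Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740, 2024.

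# Supplementary Material

## A Proof of Theorem 1

We first recall a standard decomposition (cf. [2, 3]).

**Lemma 7.** *Let $g$ be a PC of size $S$, and mark $n\ge2$ of its variables. Then $g=\sum_{j=1}^{S}f_jf_j'$, where $f_j,f_j'\ge0$ depend on complementary sets of variables $L_j,R_j$, each containing at least $n/3$ marked variables. If $g$ is structured, the partition is the same for all $j$.*

*Proof.* Call a node *large* if it has more than $2n/3$ marked variables. The root is large and the input nodes are not. Expand the root recursively. At a large sum, expand every child. At a large product, expand the child with more marked variables, breaking ties by a fixed order on sets of variables, and keep the other child as a coefficient.

The expansion stops at nodes with between $n/3$ and $2n/3$ marked variables. The total coefficient of such a node is nonnegative and involves none of the node's variables. This gives at most $S$ terms. In a structured PC the expansion follows a single path of the vtree, so all stopping nodes have the same variables. ∎

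**The model.** The distribution $p$ is a mixture of $2k$ uniform distributions, on the sets $\{a^i=z_i(s),V=1\}$ and $\{a^i\ne z_i(s),V=0\}$. Each is computed by reading $s$, $a$ and $V$ in order while storing one partial sum in $\mathbb F_q$. These circuits share a chain vtree and have total size $O(k^2q^2)$.

**Part (a).** Apply Lemma 7 with the $3k$ state variables marked, sum over $V\ge v$, and normalize each factor over its action variables. This writes $g(a\mid s,V\ge v)$ as a mixture, with weights depending on $s$, of policies

$$\pi_j(a\mid s)=\phi_j(a_{L_j}\mid s_{L_j})\,\phi_j'(a_{R_j}\mid s_{R_j}).$$

Where a normalizer vanishes, the mixture weight is zero and we choose the factor arbitrarily. The weights are at most one, so $\pi_g\le\sum_j\pi_j$ pointwise.

Fix $j$ and a set $T$ of $t$ action coordinates. At least $t/2$ of them lie on one side, say $L_j$. Draw $s$ uniformly and $a\sim\pi_j(\cdot\mid s)$. Given $s_{L_j}$ and $a_{L_j}$, the variables $s_{R_j}$ are still uniform. There are at least $k$ of them, so $z(s)$ is uniform on $\mathbb F_q^k$. Hence $a$ agrees with $z(s)$ on $T$ with probability at most $q^{-t/2}$.

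Summing over $j$, $T$ and the candidates, the probability that some candidate has at least $t$ correct coordinates is at most $SN\binom ktq^{-t/2}\le SNk^{-t}$. The expected number of correct coordinates of the best candidate is therefore at most

$$\sum_{t\ge1}\min\{1,SNk^{-t}\}\le\log_k(SN)+2 .$$

**Part (b).** Write densities relative to the uniform distribution on $(s,a)$, so that $p(s,a,1)=Q(s,a)$ and $p(s,a,0)=1-Q(s,a)$. Let $\eta=\delta/(2kq)$ and $v=1$, and define

$$
g(s,a,1)=\frac{\eta^{k+1}Q(s,a)}{Z},\qquad
g(s,a,0)=\frac1Z\sum_{i=1}^k\eta^i\,\mathbb 1[a^i\ne z_i(s)].
$$

This is a mixture of the same $2k$ components. With $E=\sum_{i=1}^k\eta^i$, the normalizer is $Z=\eta^{k+1}/q+(1-1/q)E\le E\le1$.

Suppose the prefix $a^{<i}$ is correct. For a value $c$ of $a^i$, let $A(c)$ and $B(c)$ be the averages of $Zg(s,a,1)$ and $Zg(s,a,0)$ over $a^{>i}$. The correction term is $h(c)=A(c)/(A(c)+B(c))$. For $c\ne z_i$ we have

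$$
A(c)\le A(z_i),\qquad A(c)+B(c)\ge\eta^i,\qquad
A(z_i)+B(z_i)\le\sum_{j=i+1}^{k+1}\eta^j\le2\eta^{i+1}.
$$

Also $A(z_i)>0$. Thus $h(c)\le2\eta\,h(z_i)$, and step $i$ fails with probability at most $2q\eta=\delta/k$. A union bound over the steps gives $\pi_g(z(s)\mid s)\ge1-\delta$.

Finally, where $Q(s,a)=0$ we have $p(s,a,0)=1\le E/Z=g(s,a,0)$. The remaining pairs $(s,a)$ have probability at most $k/q$, and $p\le\eta^{-(k+1)}g$ everywhere. Therefore

$$\mathrm{KL}(p\,\|\,g)\le\frac{k(k+1)}q\ln\frac1\eta=O\!\left(\frac{\log(k/\delta)}{k^2}\right).\qquad∎$$

## B Proof of Theorem 2

Since the behavior policy is uniform, $G(s)=p(s,a)$ does not depend on $a$. Replacing each input function $f(V)$ of $p$ by $\big(\sum_u(1+u)f(u)\big)\mathbb 1[V=1]$ gives a circuit for $G(s)(1+Q(s,a))\mathbb 1[V=1]$. Similarly we obtain a circuit for $G(s)\mathbb 1[V=0]$. Both have the vtree of $p$. Taking $t$-th powers and a weighted sum gives a structured guide of size $m^{O(t)}$ with

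$$g(s,a,1)\propto\eta\,G(s)^t(1+Q(s,a))^t,\qquad g(s,a,0)\propto G(s)^t .$$

Let $v=1$. The correction term at a prefix is $\eta w/(1+\eta w)$, where $w$ is the average of $(1+Q)^t$ over the completions of that prefix. As $\eta\to0$, the sampler converges to $\pi(a\mid s)\propto(1+Q(s,a))^t$.

Write $\mathbb E$ for the uniform average over actions and $Q^*=\max_aQ(s,a)$. By Jensen's inequality,

$$
\mathbb E_\pi[1+Q]=\frac{\mathbb E(1+Q)^{t+1}}{\mathbb E(1+Q)^t}
\ge\big(\mathbb E(1+Q)^t\big)^{1/t}
\ge(1+Q^*)|\mathcal A|^{-1/t}
\ge1+Q^*-\frac{2\ln|\mathcal A|}t .
$$

There are finitely many states, so a sufficiently small $\eta>0$ gives the claim. ∎

## C Proof of Theorem 3

### C.1 One Term Dominates on a Large Rectangle

**Lemma 8.** *Let $T_1,\dots,T_r$ be nonnegative rank-one matrices on $\mathcal X\times\mathcal X$ whose entrywise maximum $T$ is positive. There are an index $j$ and sets $X,Y\subseteq\mathcal X$, each of size at least $|\mathcal X|/r$, such that $T_j=T$ on $X\times Y$.*

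*Proof.* Choose a permutation $\tau$ of $\mathcal X$ that maximizes $\prod_xT(x,\tau(x))$. For some $j$, the set $X=\{x:T_j(x,\tau(x))=T(x,\tau(x))\}$ has size at least $|\mathcal X|/r$. Let $Y=\tau(X)$. For distinct $x,x'\in X$, put $y=\tau(x)$ and $y'=\tau(x')$. Then

$$
T(x,y')T(x',y)\ \ge\ T_j(x,y')T_j(x',y)\ =\ T(x,y)T(x',y')\ \ge\ T(x,y')T(x',y).
$$

The equality uses that $T_j$ has rank one and agrees with $T$ at $(x,y)$ and $(x',y')$. The last inequality holds because exchanging $y$ and $y'$ cannot improve $\tau$. So equality holds throughout. Since $0\le T_j\le T$ and $T>0$, this forces $T_j(x,y')=T(x,y')$. ∎

### C.2 Large Rectangles Do Not Favor Any Action

For an index set $J$, let $\mu$ be the uniform measure on $\Sigma^J\times\Sigma^J$. A nonempty set $X\subseteq\Sigma^J$ is *dense* on $J'\subseteq J$ if, for every $U\subseteq J'$, each value of $x_U$ is taken by at most a $q^{-3|U|/4}$ fraction of $X$. Put $\lambda=q^{1/8}/2$.

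**Lemma 9.** *Every rectangle $X\times Y$ has a partition into rectangles $R$, each with a set $I_R\subseteq J$, such that both sides of $R$ are constant on $I_R$ and dense on $J\setminus I_R$, and*

$$\sum_R\mu(R)\,\lambda^{|I_R|}\le\sqrt{\mu(X\times Y)} .$$

*Proof.* We use induction on $|J|$, and then on $|X|+|Y|$. Let $u=\mu(X\times Y)$. The claim is immediate if the rectangle is empty, or if both sides are dense on $J$. Otherwise, by symmetry, there are a set $U$ of size $t\ge1$ and a value $\alpha$ such that $X_1=\{x\in X:x_U=\alpha\}$ is a fraction $\theta>q^{-3t/4}$ of $X$.

Split $Y$ into sets $Y_\gamma$ according to the value $\gamma$ of $y_U$, and let $\rho_\gamma=|Y_\gamma|/|Y|$. After deleting the coordinates $U$, the rectangle $X_1\times Y_\gamma$ has measure $q^{2t}\theta u\rho_\gamma$. Partition it by induction and add $U$ to each set $I_R$. These parts contribute at most

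$$
\lambda^tq^{-2t}\sum_\gamma\sqrt{q^{2t}\theta u\rho_\gamma}
\ \le\ \lambda^tq^{-t/2}\sqrt{\theta u}
\ \le\ \lambda^tq^{-t/8}\,\theta\sqrt u
\ \le\ \frac\theta2\sqrt u .
$$

Here we used $\sum_\gamma\sqrt{\rho_\gamma}\le q^{t/2}$ and $\sqrt\theta\le\theta q^{3t/8}$. By induction, $(X\setminus X_1)\times Y$ contributes at most $\sqrt{(1-\theta)u}\le(1-\theta/2)\sqrt u$. ∎

Now take $J=[\Lambda]\times[\ell]$ with $\ell$ odd and $q\ge(32\Lambda\ell)^4$. Then $\lambda>1$. Put $\xi=\lambda^{-\ell/100}$.

**Lemma 10.** *For every rectangle $R$ and all actions $a,c$,*

$$\mu(R\cap W_a)\le\tfrac98\,\mu(R\cap W_c)+\xi, \tag{2}$$

$$\mu(R\cap W_a)\ge2^{-\Lambda\ell-1}\big(\mu(R)-\xi\big). \tag{3}$$

*Proof.* Partition $R$ by Lemma 9. The parts with more than $\ell/100$ fixed coordinates have total measure at most $\xi$. It suffices to prove both inequalities, without $\xi$, for each remaining part.

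Draw $(x,y)$ uniformly from such a part. For a set $U$ of free coordinates, let $\nu,\nu'$ be the probability vectors of $x_U$ and $y_U$. Density gives $\|\nu\|_2,\|\nu'\|_2\le q^{-3|U|/8}$. The Hadamard matrix $H^{\otimes U}$ has operator norm $q^{|U|/2}$, so

$$\Big|\mathbb E\prod_{i\in U}H(x_i,y_i)\Big|=|\nu^\top H^{\otimes U}\nu'|\le q^{-|U|/4}.$$

By Fourier inversion, the probability of each pattern of free signs differs from the uniform probability by a relative error of at most $(1+q^{-1/4})^{\Lambda\ell}-1\le e^{1/32}-1\le1/31$.

Suppose first that the free signs are exactly uniform. Then $D_1,\dots,D_\Lambda$ are independent. Let one of them, $D$, have $f\le\ell/100$ fixed signs with sum $\sigma$. Since $\ell$ is odd and $2f+1\le\ell$, both $D=1$ and $D=-1$ are possible. Comparing adjacent binomial coefficients and using $|\sigma|\le f$ gives

$$\frac{\Pr[D=1]}{\Pr[D=-1]}=\frac{\ell-f+1+\sigma}{\ell-f+1-\sigma}\in\Big[\frac{49}{50},\frac{50}{49}\Big].$$

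The events $W_a$ and $W_c$ prescribe different values for at most two of the sums. Under the actual distribution of the signs, the ratio of their probabilities is therefore at most $(50/49)^2\cdot(32/30)<9/8$. This proves (2).

Some pattern of free signs realizes $W_a$, and it has probability at least $\frac{30}{31}2^{-\Lambda\ell}$. This proves (3). ∎

### C.3 Proof of Proposition 4

By Lemma 8, one of the $r$ terms is the largest throughout a rectangle $R_0$ with $\mu(R_0)\ge r^{-2}$. Divide every term by this term on $R_0$, and set every term to zero outside $R_0$. The terms now have rank at most one and entries in $[0,1]$. The inequalities $P_a\ge\frac6{5\Lambda}P$ still hold on $W_a$, and $P\ge1$ on $R_0$.

Write $F[W]=\mathbb E_\mu[F\cdot\mathbb 1_W]$. Each term $T$ can be written as $f(x)f'(y)$ with $f,f'\in[0,1]$. So it is the average of the indicators of the rectangles $\{f>\alpha\}\times\{f'>\alpha'\}$ over uniform $\alpha,\alpha'\in[0,1]$. Averaging (2) over these rectangles and over $c$ gives

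$$T[W_a]\le\frac9{8\Lambda}\sum_cT[W_c]+\xi .$$

Apply this to each term of $P_a$ and sum over $a$. With $\bar P=\frac1\Lambda\sum_cP[W_c]$, we obtain

$$\tfrac65\bar P\ \le\ \sum_aP_a[W_a]\ \le\ \tfrac98\bar P+r\xi ,$$

so $\bar P\le14r\xi$. On the other hand, (3) and $P\ge1$ on $R_0$ give $\bar P\ge2^{-\Lambda\ell-1}(r^{-2}-\xi)$. Hence $r^{-2}\le29\cdot2^{\Lambda\ell}r\xi$, and

$$r^3\ge\frac{q^{\ell/800}}{29\cdot2^{\Lambda\ell+\ell/100}}\ge q^{\ell/800}\,2^{-6\Lambda\ell}.\qquad∎$$

### C.4 From Guides to Matrices

Let $\ell$ be the least odd integer greater than $1000\Lambda\log_nS$. Then $\ell\le1001\Lambda\log_nS$. Since $S\le2^n$ and $q\ge n^5$, for large $n$ we have

$$\ell\le n/3,\qquad q\ge(32\Lambda\ell)^4,\qquad q^{\ell/2400}4^{-\Lambda\ell}\ge n^{\ell/500}>S^{2\Lambda}\ge\Lambda S^\Lambda. \tag{4}$$

Apply Lemma 7 to $g$ with the $n$ features marked. Choose features $u_1,\dots,u_\ell$ on one side of the partition and $u_1',\dots,u_\ell'$ on the other. Switch on exactly the pairs $\{u_i,u_i'\}$, and fix the remaining features arbitrarily. The resulting states lie in the support of $p_n$. They are indexed by $x_{a,i}=s_{u_i}^a$ and $y_{a,i}=s_{u_i'}^a$, and

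$$Q(s,a)=\frac12+\frac{D_a(x,y)}{2\ell}.$$

On $W_a$, the action $a$ beats every other action by $1/\ell$.

For each $a$, both $g(s,a)$ and $g(s,a,V\ge v)$ are sums of at most $S$ nonnegative rank-one matrices in $(x,y)$. Define

$$P_a=g(s,a,V\ge v)\prod_{c\ne a}g(s,c).$$

Entrywise products of rank-one matrices have rank at most one, so the $P_a$ have at most $\Lambda S^\Lambda$ terms in total. Their sum $P$ is positive. Since the prior is uniform, $\pi_g(a\mid s)=P_a/P$.

By (4) and Proposition 4, there are an action $a^*$ and a state in $W_{a^*}$ with $\pi_g(a^*\mid s)<6/(5\Lambda)$. With $N\le\Lambda/2$ candidates, $a^*$ is missed with probability at least $2/5$. The regret is at least $2/(5\ell)\ge\log n/(3000\Lambda\log S)$. ∎

## D Proofs of the Corollaries

**Corollary 5.** Take $\Lambda=2$, odd $\ell$, and $b=\lceil4\log_2(64\ell)\rceil$. The function $\mathbb 1[D_1>D_2]$ has $d=2\ell b$ bits per player.

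For the upper bound, Alice sends a uniformly random index $(a,i)$ and the value $x_{a,i}$. Bob computes $H(x_{a,i},y_{a,i})$ and negates it if $a=2$. The result has mean $(D_1-D_2)/(2\ell)$, which is at least $1/\ell$ on 1-inputs and at most $0$ on 0-inputs. With probability $1/(4\ell)$ he outputs 0, and otherwise he outputs 1 exactly when the result is positive. The advantage is $\Omega(1/\ell)$, so the PP cost is $O(\log d)$.

For the lower bound, a private-coin protocol with $c$ bits of communication has $O(2^c)$ pairs of a transcript and an output. The probability of each pair is a nonnegative matrix of rank at most one. Let $P_1$ and $P_2$ be the probabilities of answering 1 and 0. Since $2/3\ge3/5$, Proposition 4 applies and gives $c\ge\ell b/2400-4\ell-O(1)=\Omega(d)$. ∎

**Corollary 6(a).** Repeat Appendix C.4 with $P_a=g(s,a)$. This gives a state at which the better action $a^*$ wins by $1/\ell$ and $g(a^*\mid s)<3/5$. Let $h$ be the correction term of the other action at the threshold $v(s)$. Then

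$$\tfrac23\le g(V\ge v(s)\mid s)\le g(a^*\mid s)+h,$$

so $h>1/15$. The correction term of $a^*$ is at most 1. Hence the worse action has probability more than $1/16$, and the regret exceeds $1/(16\ell)$. ∎

**Corollary 6(b).** The sampler is now proportional to the entrywise powers $P_a^\beta$, which have at most $\Lambda(S^\beta)^\Lambda$ terms in total. Appendix C.4 therefore applies with $S^\beta$ in place of $S$.

Conversely, there is only one action variable, so with the guide of Appendix B the sampler converges to $\pi(a\mid s)\propto(1+Q(s,a))^{\beta t}$. Its regret is at most $3\ln\Lambda/(\beta t)$ for small $\eta$, and size $S$ allows $t=\Omega(\log S/\log n)$. ∎
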